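# Synthesizing Skeletons in Linear Time and Polylogarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skeleton of an LTL specification records which outputs the specification forces after each input history and which it leaves open. Finkbeiner and Torfah learn the minimal skeleton in time polynomial in its number of states $N$, using a teacher that spends exponential space on each query. We construct it without a teacher in time $N\cdot 2^{O(nw)}$ or, by a second algorithm, in space $(n+w+\log N)^{O(1)}$. Here $n$ is the size of the formula and $w$ is a new parameter, its width, which the algorithms need not know. The width is 1, for example, if every output that is ever open occurs with a single polarity. The space bound is unconditionally optimal up to a polynomial, and the exponential dependence of the time on the width is necessary under the Exponential Time Hypothesis. We also show that minimal skeletons can be doubly exponential, and that skeleton existence and skeleton model checking are EXPSPACE-complete.

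## 1 Introduction

A synthesized implementation does not reveal which of its decisions were required by the specification. Finkbeiner and Torfah [8] introduced *skeletons* to supply this information. A skeleton is a transition system that reads inputs and marks each output as true, false, or open. Consider their arbiter
$$\neg g_1\wedge\neg g_2\wedge\Box(\neg g_1\vee\neg g_2)\wedge\Box(r_1\to\bigcirc g_1).$$
Its skeleton has three states. Initially both grants are false. After a request $r_1$, the grant $g_1$ is true and $g_2$ is false. In all other situations both grants are open.

The main theorem of [8] states that a skeleton can be constructed in time polynomial in the size $N$ of the minimal one. The algorithm is Angluin's L$^*$, and the polynomial counts the work of the learner. Each query is answered in space exponential in the size $n$ of the formula. The resulting time bound is therefore doubly exponential in $n$, even if the skeleton has one state. The learner also stores a table with at least $N$ rows.

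We improve the dependence on both $N$ and the formula. To justify an entry of the skeleton, one needs a model with a given input and a given value of one output. Different such models may fulfil incomparable sets of temporal obligations at an earlier position. The *width* $w$ counts the maximal sets among these. It does not count output choices: the usual arbiter with mutual exclusion and eventual grants has width 1 for any number of clients. For formulas that have a skeleton, the bounds are as follows.

| | Time | Work space |
|---|---|---|
| [8], including the teacher | $N^{O(1)}\cdot 2^{2^{O(n)}}$ | $N^{O(1)}\cdot 2^{O(n)}$ or more |
| Theorem 3 (two algorithms) | $N\cdot 2^{O(nw)}$ | $(n+w+\log N)^{O(1)}$ |
| Theorems 4–6 | exponential in $w$, under ETH | $\Omega(nw)$ and $\Omega(\log N)$ |

For every formula, the dependence on $N$ becomes linear for time and polylogarithmic for space. For polynomial width, the dependence on the formula also drops by an exponential. In general $w\le 2^n$, and we prove that exponential space is then unavoidable, already for $N=1$.

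A bound in terms of $N$ presupposes that a skeleton exists. We show that deciding this is EXPSPACE-complete. The same holds for model checking, so the EXPSPACE bound of [8] is tight. If a skeleton is known to exist and the width is polynomial, model checking is in PSPACE.

The main step is to compute the labels by a weighted automaton over $\mathbb F_2$ whose states are small sets of tableau states. The automaton itself detects whether the sets were chosen large enough. For the space bound, we then name the states of the minimal skeleton by short fingerprints and decide by linear algebra which fingerprints occur.

**Related Work.** We know of no improvement of the bounds in [8]. Akshay et al. [1] study the related notion of outputs that depend functionally on other variables. For general nondeterministic automata, the size of the minimal deterministic automaton is hard even to approximate; see Baburin and Cotterell [3].

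Stearns and Hunt [19] use counting to decide equivalence of automata of bounded ambiguity. Closest to our construction, Kiefer and Widdershoven [11] turn such automata into weighted ones by inclusion–exclusion over sets of accepting runs. We apply Möbius inversion to maximal states at a single position, so the number of runs may be unbounded. Keeping only maximal states is the antichain method [5]. The width of Kuperberg and Majumdar [13] is a different parameter, which counts the states needed to build a run online.

Linear-algebraic minimization goes back to Schützenberger [17], and its connection with minimal deterministic automata over $\mathbb F_2$ appears in Vuillemin and Gama [22]. Parallel zeroness tests appear in [2, 20]. Lemmas 1 and 6 are versions of these known results, and the fingerprints in Lemma 7 are Rabin's [16]. Our lower bounds adapt reductions to automata intersection [7, 10, 12] and the repeated-letter argument for doubly exponential automata [14].

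## 2 Preliminaries

**Linear-time Temporal Logic.** Let $AP=I\cup O$ be partitioned into inputs and a nonempty set of outputs, and let $\Sigma=2^I$. Formulas are in negation normal form, built from constants and literals by $\wedge,\vee,\bigcirc,\mathcal U,\mathcal R$. We write $\Diamond\psi$ for $\mathit{true}\,\mathcal U\,\psi$ and $\Box\psi$ for $\mathit{false}\,\mathcal R\,\psi$. Other connectives are abbreviations. The *size* $n$ of $\varphi$ is the number of nodes of its syntax tree plus $|AP|$. For $\sigma\in(2^{AP})^\omega$, we write $\sigma_I$ for its input projection and $\sigma^i$ for its suffix from position $i$.

**Types.** The *obligations* of $\varphi$ are $\varphi$ itself, its $\mathcal U$- and $\mathcal R$-subformulas, and all $\psi$ such that $\bigcirc\psi$ is a subformula. Let $t\le n$ be their number, and let $Q$ consist of the $2^t$ sets of obligations. The *type* $\mathrm{tp}(\sigma)\in Q$ is the set of obligations that $\sigma$ satisfies. For $X\subseteq Q$, $\mathrm{Max}\,X$ is the set of inclusion-maximal members of $X$.

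For $c\in2^{AP}$ and $q\in Q$, evaluate subformulas as follows. Literals are read from $c$, and $\bigcirc\psi$ is true iff $\psi\in q$. A formula $\psi=\psi_1\mathcal U\psi_2$ is evaluated as $\psi_2\vee(\psi_1\wedge\bigcirc\psi)$, and $\psi=\psi_1\mathcal R\psi_2$ as $\psi_2\wedge(\psi_1\vee\bigcirc\psi)$. Let $\mathrm{pre}_c(q)$ be the set of obligations that evaluate to true. Then $\mathrm{pre}_c$ is monotone and
$$\mathrm{tp}(c\sigma)=\mathrm{pre}_c(\mathrm{tp}(\sigma)).\tag{1}$$

The standard *tableau* [21] has states $Q$, transitions $\mathrm{pre}_c(q)\xrightarrow{c}q$, and one Büchi condition on transitions for each $\mathcal U$- or $\mathcal R$-subformula. From $q$ it accepts exactly the sequences of type $q$. For such automata, emptiness is in NL and universality is in PSPACE [18, 21].

**Resources.** Time is measured on a random access machine with logarithmic cost. Space is the work space of a deterministic Turing machine with read-only input and write-only output. We compose space-bounded algorithms as usual, by recomputing symbols of intermediate results on demand.

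**Weighted Automata.** A weighted automaton over $\mathbb F_2$ consists of a row vector $\alpha$, square matrices $M_a$ for $a\in\Sigma$, and finitely many column vectors $\beta_\ell$. It computes the functions $u\mapsto\alpha M_u\beta_\ell$, where $M_{a_1\cdots a_j}=M_{a_1}\cdots M_{a_j}$. Its *size* is the length of its explicit encoding. Direct sums and Kronecker products of automata compute pointwise sums and products of functions. We write $[P]\in\mathbb F_2$ for the truth value of $P$.

**Lemma 1.** *For a weighted automaton of size $L$, a list of $L^{O(1)}$ vectors with the same span as $\{M_v\beta_\ell\}_{v,\ell}$ can be computed in time $L^{O(1)}$, and also in space $(\log L)^{O(1)}$. The same bounds hold for testing whether all functions computed by the automaton are zero.*

*Proof.* Let $A_j$ be the span of the matrices $M_v$ with $|v|\le j$. The chain $A_0\subseteq A_1\subseteq\cdots$ is constant from its first equality on. Hence $A_{L^2}$ contains every $M_v$. The pairwise products of a basis of $A_j$ span $A_{2j}$. We select a basis among them by keeping a product iff it increases the rank of the list before it.

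Rank over $\mathbb F_2$ is in uniform NC$^2$ [15], hence computable in space $O(\log^2L)$. Composing $O(\log L)$ rounds takes polynomial time or, with recomputation, space $O(\log^3L)$. Finally, multiply the basis matrices by the $\beta_\ell$. For the zeroness test, also multiply by $\alpha$. ∎

## 3 Skeletons and Their Width

An output literal $\ell$ is *possible* at position $i$ of $\varsigma\in\Sigma^\omega$ if some model of $\varphi$ with input $\varsigma$ satisfies $\ell$ at position $i$.

**Definition 1 (Skeleton [8]).** A *skeleton* $\mathcal S$ is a finite, deterministic, complete transition system over $\Sigma$ with state labels in $\{\top,\bot,?\}^O$. We take all states to be reachable. It *models* $\varphi$ if every $\varsigma\in\Sigma^\omega$ is the input of a model of $\varphi$ and, for all $\varsigma$, $i$ and $p\in O$, the state reached after the first $i$ letters of $\varsigma$ labels $p$ with

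- $\top$ if only $p$ is possible at position $i$ of $\varsigma$,
- $\bot$ if only $\neg p$ is possible there,
- $?$ if both are possible there.

This spells out the condition $L(\mathcal S)=\min(\varphi)$ of [8], where $\min(\varphi)$ is the set of input sequences annotated with these three values.

*Remark.* The formula $p\leftrightarrow\Diamond r$, with input $r$, has no skeleton. It also shows that $\min(\varphi)$ need not be a safety language, contrary to [8, Lemma 2]: take the sequences with initial value $p=\top$ and let the first $r$ move to infinity. That lemma does hold when a skeleton exists. We do not use it.

If a skeleton exists, its labels do not depend on future inputs. We may therefore fix the future input to $\emptyset^\omega$. A *witness* for $u\in\Sigma^*$ and an output literal $\ell$ is a model $\sigma$ of $\varphi$ with $\sigma_I=u\emptyset^\omega$ that satisfies $\ell$ at position $|u|$. Put
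$$f_\ell(u)=[(u,\ell)\text{ has a witness}],\qquad f=(f_\ell)_\ell .$$

**Lemma 2.** *If $\varphi$ has a skeleton, then its skeletons are exactly the Moore machines computing $f$, where the values $(1,0),(0,1),(1,1)$ of $(f_p,f_{\neg p})$ are read as $\top,\bot,?$.*

*Proof.* Applying Definition 1 to $u\emptyset^\omega$ shows that every skeleton of $\varphi$ computes $f$. All machines computing $f$ have the same traces. ∎

**Definition 2 (Width).** For $0\le i\le|u|$, let
$$W(u,\ell,i)=\mathrm{Max}\{\mathrm{tp}(\sigma^i):\sigma\text{ is a witness for }(u,\ell)\}.$$
The *width* of $\varphi$ is the least $w\ge1$ that bounds the sizes of all these sets.

Clearly $w\le2^t$. For a better bound, call an output *critical* if it occurs in $\varphi$ with both polarities and is open in some state of the skeleton.

**Lemma 3.** *Let $\varphi$ have a skeleton. Let $m$ count the obligations that contain a critical output and are not top-level conjuncts of the form $\Box\psi$. Then $w\le\binom m{\lfloor m/2\rfloor}$. In particular, $w=1$ if no output is critical.*

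*Proof.* Fix $(u,\ell)$ and a witness. Set every output without negative occurrences to true, and every other output without positive occurrences to false. Do this at all positions, but keep the value prescribed by $\ell$ at position $|u|$. By monotonicity, the result is a witness whose types contain the original ones.

All witnesses normalized in this way agree on the inputs and on the outputs just set. They also agree on the outputs that are never open. Top-level conjuncts $\Box\psi$ belong to all their types. Their types at a given position thus differ only in the $m$ counted obligations, and Sperner's theorem gives the bound. ∎

The arbiter of the introduction has $m=2$, so $w\le2$. The width can be much smaller than the lemma suggests. Consider
$$\Box\bigwedge_{i<j}(\neg g_i\vee\neg g_j)\ \wedge\ \bigwedge_i\Box(r_i\to\Diamond g_i).$$
Any witness can be changed to grant in round-robin order after position $|u|$. All obligations then hold everywhere, so $w=1$.

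## 4 Model Checking Skeletons

We construct a weighted automaton for $f$, which serves for both model checking and synthesis. First we split witnesses into a past and a future. For $X\subseteq Q$ and $a\in\Sigma$, let
$$\mathrm{Post}_a(X)=\{q:\mathrm{pre}_{a\cup o}(q)\in X\text{ for some }o\subseteq O\},$$
$$\mathrm{Pre}_a(X)=\mathrm{Max}\{\mathrm{pre}_{a\cup o}(q):q\in X,\ o\subseteq O\}.$$
Define forward sets and backward sets by
$$F(\epsilon)=\{q:\varphi\in q\},\qquad F(ua)=\mathrm{Post}_a(F(u)),$$
$$B_\ell(v)=\mathrm{Max}\{\mathrm{tp}(\sigma):\sigma_I=v\emptyset^\omega,\ \sigma^{|v|}\models\ell\}.$$

**Lemma 4.** *For all $u,v,a,\ell$ and $Z\subseteq Q$:*

1. $B_\ell(av)=\mathrm{Pre}_a(B_\ell(v))$.
2. $W(uv,\ell,|u|)=F(u)\cap B_\ell(v)$. *Hence* $f_\ell(uv)=[F(u)\cap B_\ell(v)\neq\emptyset]$.
3. $F(u)\cap\mathrm{Pre}_a(Z)=F(u)\cap\mathrm{Pre}_a(Z\cap F(ua))$.

*Proof.* Item 1 follows from (1) and monotonicity. Monotonicity also shows that each $F(u)$ is upward closed. Therefore
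$$F(u)\cap\mathrm{Max}\,X=\mathrm{Max}(F(u)\cap X)\quad\text{for all }X\subseteq Q.\tag{2}$$

By (1) and induction on $u$, we have $\mathrm{tp}(\sigma)\in F(u)$ iff $x\sigma\models\varphi$ for some finite word $x$ with input $u$. Together with (2), this gives item 2. Item 3 follows from (2), since $\mathrm{pre}_{a\cup o}(q)\in F(u)$ implies $q\in F(ua)$. ∎

The forward and backward sets can each be large. The width bounds only their intersections, and item 3 makes this sufficient.

Let $D$ be the number of subsets of $Q$ with at most $w+1$ elements, and put $K=n\,2^{|AP|}D$. Then $2^t\le D\le2^{O(tw)}$ and $K\le2^{O(nw)}$.

**Lemma 5.** *Given any formula $\varphi$, its width and a weighted automaton of size $K^{O(1)}$ for $f$ can be computed in time $K^{O(1)}$, and also in space $(n+w)^{O(1)}$.*

*Construction.* For $k\ge1$, let
$$\mathcal Y_k=\{Y\subseteq Q: |Y|\le k+1\text{ and }Y\subseteq F(u)\text{ for some }u\}.$$
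Encode $B\subseteq Q$ by the vector $x(B)=([Y\subseteq B])_{Y\in\mathcal Y_k}$. The automaton $\mathcal W_k$ has coordinates $\mathcal Y_k$ and is given by
$$\alpha_Y=[\emptyset\ne Y\subseteq F(\epsilon)],\qquad M_a(Y,Y')=\sum_{Z\subseteq Y'}[Y\subseteq\mathrm{Pre}_a(Z)],\qquad\beta_\ell=x(B_\ell(\epsilon)).$$
Say that $k$ *passes* if $(M_v\beta_\ell)_Y=0$ for all $v,\ell$ and all $Y\in\mathcal Y_k$ of size $k+1$. Try $k=1,2,\dots$ and return the first $k$ that passes, together with $\mathcal W_k$.

*Proof.* Fix $k$. Call $B$ *thin* if $|F(u)\cap B|\le k$ for all $u$. Equivalently, $x(B)$ vanishes on all coordinates of size $k+1$. We claim that for thin $B$,
$$\alpha\,x(B)=[F(\epsilon)\cap B\neq\emptyset],\qquad M_a\,x(B)=x(\mathrm{Pre}_a(B)).\tag{3}$$

The product $\alpha\,x(B)$ counts the nonempty subsets of $F(\epsilon)\cap B$. Their number is odd iff this set is nonempty, which proves the first equation.

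For the second, fix $Y\in\mathcal Y_k$ and $u$ with $Y\subseteq F(u)$. For arbitrary subsets $Z,Y'$ of $Q$, put
$$h(Z)=[Y\subseteq\mathrm{Pre}_a(Z)],\qquad\hat h(Y')=\sum_{Z\subseteq Y'}h(Z).$$
Over $\mathbb F_2$,
$$\sum_{Y'\subseteq B}\hat h(Y')=\sum_{Z\subseteq B}2^{|B\setminus Z|}h(Z)=h(B).$$
By Lemma 4(3), $h(Z)$ depends only on $Z\cap F(ua)$. If $Y'$ contains some $q\notin F(ua)$, the terms of $\hat h(Y')$ with and without $q$ cancel, so $\hat h(Y')=0$. Every other $Y'\subseteq B$ is contained in $F(ua)\cap B$, and belongs to $\mathcal Y_k$ because $B$ is thin. The leftmost sum therefore equals $(M_a\,x(B))_Y$. This proves (3).

Suppose $k\ge w$. By Lemma 4(2), every $B_\ell(v)$ is thin. Induction with (3) and Lemma 4(1) gives $M_v\beta_\ell=x(B_\ell(v))$. Hence $k$ passes and $\alpha M_v\beta_\ell=f_\ell(v)$.

Suppose $k<w$. Choose $\ell$ and a shortest $v$ such that $B_\ell(v)$ is not thin. The sets for all proper suffixes of $v$ are thin, so the same induction still gives $M_v\beta_\ell=x(B_\ell(v))$. This vector has a nonzero coordinate of size $k+1$, and $k$ fails. The construction thus returns $w$ and a correct automaton.

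It remains to bound the resources for $k\le w$.

- Consider the graph on subsets of $Q$ of size at most $k+1$, with an edge $Y\to Y'$ if $Y'\subseteq\mathrm{Post}_a(Y)$ for some $a$. Then $\mathcal Y_k$ is the set of vertices reachable from subsets of $F(\epsilon)$. Indeed, reachable vertices lie in forward sets, and for $Y'\subseteq F(ua)$ we can choose one predecessor in $F(u)$ for each member of $Y'$. We use graph search for the time bound and Savitch's theorem for the space bound.
- The sets $B_\ell(\epsilon)$ are obtained by emptiness tests on the tableau, with the input fixed to $\emptyset^\omega$ and the first letter required to satisfy $\ell$.
- An entry of $M_a$ is obtained by enumerating subsets of $Y'$ and output valuations.
- Whether $k$ passes is decided by Lemma 1.

Each step can be done in time $K^{O(1)}$. A coordinate has a name of $O(kt)$ bits, so each step can also be done in space $(n+k)^{O(1)}$. There are $w\le D$ rounds. ∎

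**Theorem 1.** *Given a formula $\varphi$ that has a skeleton, and a skeleton $\mathcal S$, one can decide whether $\mathcal S$ models $\varphi$ in space $(n+w+\log|\mathcal S|)^{O(1)}$.*

*Proof.* View $\mathcal S$ as a weighted automaton with one coordinate per state. Add it to the automaton of Lemma 5 and test the sum for zero by Lemma 1. This is correct by Lemma 2. ∎

**Theorem 2.** *For arbitrary formulas, skeleton existence and skeleton model checking are in EXPSPACE.*

*Proof.* Let $\mathrm{Ext}(u,\ell)$ be the set of $\varsigma$ such that $\ell$ is possible at position $|u|$ of $u\varsigma$. It is recognized by the tableau with initial states $F(u)$, first letter restricted to satisfy $\ell$, and outputs projected away.

A skeleton exists iff, for all $u$ and $p$, each of $\mathrm{Ext}(u,p)$ and $\mathrm{Ext}(u,\neg p)$ is empty or universal, and they are not both empty. Necessity follows from Definition 1. For sufficiency, take the sets $F(u)$ as states.

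To find a violation, guess $u$ letter by letter, store $F(u)$, and test emptiness and universality. This takes space $2^{O(n)}$, and Savitch's theorem makes it deterministic. For model checking, first decide existence and then apply Theorem 1. ∎

## 5 Synthesis of Skeletons

By Lemmas 2 and 5, it remains to turn a weighted automaton into its minimal Moore machine. Fix a weighted automaton of size $L$, and let that machine have $N$ states.

### 5.1 Linear Time

Let $\gamma_0,\dots,\gamma_{E-1}$ be the list from Lemma 1. The *signature* of $u$ is the polynomial
$$\mathrm{sig}(u)=\sum_{j<E}(\alpha M_u\gamma_j)\,z^j\in\mathbb F_2[z].$$
Two words $u,u'$ have the same signature iff $\alpha(M_u-M_{u'})M_v\beta_\ell=0$ for all $v,\ell$. This is the Myhill–Nerode equivalence. The signatures therefore correspond exactly to the $N$ states of the minimal machine.

**Lemma 6.** *The minimal Moore machine can be computed in time $N\cdot L^{O(1)}$.*

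*Proof.* Search breadth-first from $\epsilon$. Keep the signatures found so far in a binary trie, with one vector $\alpha M_u$ for each. This vector gives the label of the state, and multiplication by $M_a$ gives a vector for its $a$-successor. Each state is expanded once, at cost $L^{O(1)}$. This includes the cost of addressing, since $\log N\le E$. ∎

### 5.2 Polylogarithmic Space

In small space we can store neither a signature nor a word leading to a state. We use fingerprints of signatures instead.

**Lemma 7.** *The minimal Moore machine can be computed in space $(\log L+\log N)^{O(1)}$, without knowing $N$.*

*Proof.* We first show how to decide whether a system
$$\alpha M_u\eta_i=b_i\qquad(i=1,\dots,e)\tag{4}$$
with given vectors $\eta_i$ and bits $b_i$ has a solution $u\in\Sigma^*$. It has one iff the function $\prod_i(\alpha M_u\eta_i+b_i+1)$ is not identically zero. Each factor has an automaton with at most $L+1$ coordinates. Their Kronecker product has size $L^{O(e)}$, and its entries are computable in space $O(e\log L)$. By Lemma 1, solvability is decidable in space $(e\log L)^{O(1)}$.

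For $g\in\mathbb F_2[z]$ of degree $d\ge1$, define the *fingerprint* $\mathrm{fp}(u)=\mathrm{sig}(u)\bmod g$. Its coefficient of $z^i$ is $\alpha M_u\eta_i$, where $\eta_i$ is the sum of those $\gamma_j$ for which $z^i$ occurs in $z^j\bmod g$. These vectors are computable in space $O(d)+(\log L)^{O(1)}$. Thus the condition $\mathrm{fp}(u)=h$ is a system (4) with $d$ equations.

Call $g$ *separating* if different signatures have different fingerprints. It fails to be separating iff there are $h$ and $j$ such that the system
$$\mathrm{fp}(u)=h,\qquad\alpha M_u\gamma_j=b$$
is solvable for both $b=0$ and $b=1$. We can test this in space $(d\log L)^{O(1)}$. We enumerate polynomials by increasing degree until we find a separating one.

To bound its degree, let $P$ be the product of the differences of all pairs of distinct signatures. Then $P\ne0$ and $\deg P<EN^2$. Let $d\ge1$ be least with $2^d\ge EN^2$. The polynomial $z^{2^d}-z$ is squarefree, and its irreducible factors have degree at most $d$. It does not divide $P$, so one of these factors does not divide $P$. That factor is separating. The search therefore stops at degree $O(\log L+\log N)$.

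We now write out the machine. Its states are the $h$ for which $\mathrm{fp}(u)=h$ is solvable, and its initial state is $\mathrm{fp}(\epsilon)$. There is a transition $h\xrightarrow{a}h'$ iff the conditions $\mathrm{fp}(u)=h$ and $\mathrm{fp}(ua)=h'$ have a common solution. This is a system (4) with vectors $\eta_i$ and $M_a\eta_i$. Output $\ell$ of state $h$ is 1 iff $\mathrm{fp}(u)=h$ and $\alpha M_u\beta_\ell=1$ have a common solution. Since $g$ is separating, this is the minimal machine. All enumerations and tests fit in the stated space. ∎

Lemma 5 constructs a weighted automaton for $f$, Lemmas 6 and 7 compute its minimal Moore machine, and Lemma 2 identifies that machine with the minimal skeleton. This proves the main theorem.

**Theorem 3.** *Let $\varphi$ be an LTL formula of size $n$ and width $w$, with $t$ obligations, whose minimal skeleton has $N$ states. Given only $\varphi$, the minimal skeleton can be constructed*

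1. *in time $N\cdot K^{O(1)}\le N\cdot n^{O(1)}\,2^{O(|AP|+tw)}\le N\cdot2^{O(nw)}$, and*
2. *by a second algorithm, in space $(n+w+\log N)^{O(1)}$.*

By Lemma 4(2), words with the same forward set lead to the same state, so $N\le2^{2^t}$. The second algorithm therefore never uses more than exponential space. For polynomial width, it writes out skeletons of exponential size in polynomial space.

## 6 Lower Bounds

### 6.1 The Size of Skeletons

**Theorem 4.** *For each $k\ge1$ there is a formula of size $O(k)$ and width 1 whose minimal skeleton has $N\ge2^{2^k}$ states. Every synthesis algorithm needs space $\Omega(\log N)$ on these formulas.*

*Proof.* Take inputs $\#,a_1,\dots,a_k$, one output $p$, and the formula
$$\Box\Big(\Big(\neg\#\wedge\bigwedge_i\big(a_i\leftrightarrow(\neg\#\ \mathcal U\ (\#\wedge a_i))\big)\Big)\to\big(\#\ \mathcal R\ (\neg\#\vee\bigcirc p)\big)\Big).$$
It requires $p$ directly after a $\#$ whose valuation of the $a_i$ has occurred in the preceding $\#$-free block. It requires nothing else, so it has a skeleton. Two $\#$-free histories with different sets of letters are distinguished by one further letter. This gives $N\ge2^{2^k}$. The width is 1 by Lemma 3.

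A halting machine that uses space $S$ writes at most $2^{O(S+\log n)}$ symbols, which gives the space bound. ∎

### 6.2 Encoding Computations

A *checker* $C$ consists of propositional formulas $\mathit{init}(y)$, $\mathit{step}(y,I,y')$ and $\mathit{good}(y)$ over state bits $y_1,\dots,y_r$. Every reachable state must have exactly one successor for each input letter. Each initial state thus starts one *run*. The checker *accepts* $u$ if all runs are in good states after $u$. Let $\mathcal S_?$ be the one-state skeleton in which every output is open.

**Lemma 8.** *A checker $C$ with $m$ runs can be translated into a formula $\varphi_C$ of linear size with $t\le2r+4$ and $w\le m+2$. The formula always has a skeleton. Its minimal skeleton is $\mathcal S_?$ iff $C$ accepts no word.*

*Construction.* The outputs are $p,y_1,\dots,y_r$. Let $\varphi_C$ be
$$\Box\Big(\neg p\wedge\bigwedge_iy_i\Big)\ \vee\ \Box\Big(\neg p\wedge\bigwedge_i\neg y_i\Big)\ \vee\ \Big(\mathit{init}\wedge\Box\big(\mathit{step}(y,I,\bigcirc y)\wedge(\neg p\vee\neg\mathit{good})\big)\Big).$$

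*Proof.* The first two disjuncts make $\neg p$, $y_i$ and $\neg y_i$ possible everywhere. The literal $p$ is possible after $u$ iff $C$ does not accept $u$. This is a regular condition on the history alone, which proves the claims about skeletons.

The obligations are $\varphi_C$, the three $\Box$-formulas, and at most $2r$ literals. For a fixed input, the models have at most $m+2$ different $y$-sequences. The output $p$ occurs only negatively. Among the witnesses with a given $y$-sequence, the one that makes $p$ false wherever $\ell$ allows therefore has the greatest types. Hence $w\le m+2$. ∎

**Lemma 9.** *Fix a deterministic Turing machine $T$ with one semi-infinite tape. Given $k\ge1$, $s\ge0$ and a word $x$ with $|x|\le k$, one can construct in space $O(\log(k+s+1))$ a checker $C(T,x,k,s)$ of size $O(k+s)$ with $2^s$ runs. It accepts some word iff $T$ accepts $x$ within the first $k2^s$ cells.*

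*Construction.* Pad the tape alphabet to have the form $\Sigma=2^I$, and let halting states loop in place. Divide the first $k2^s$ cells into $2^s$ blocks of length $k$. Each input letter is a claim about the symbol currently scanned by $T$. A state of the checker holds

- a fixed block number $j$ and the contents of block $j$,
- the control state of $T$,
- the block number $h$ of the head in binary, and its offset as $k$ bits of which exactly one is set,
- an error bit.

There is one initial state for each $j$, describing the initial configuration on $x$. Each step updates the control state and the head according to the claimed symbol. If $h=j$, the run also compares the claim with its block and performs the write. A mismatch, or the head leaving the $k2^s$ cells, sets the error bit permanently. A state is good if it has no error and its control state is accepting.

*Proof.* If all claims are true, all runs follow the computation of $T$. Otherwise the first false claim is detected by the run that owns the scanned block, unless the head has already left the range. This proves correctness.

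The formula $\mathit{step}$ distinguishes constantly many cases, according to the control state, the claim, whether $h=j$, and whether the offset is at an end of the block. In each case, reading, writing and shifting the offset have size $O(k)$. Incrementing $h$ has size $O(s)$: bit 0 flips, and bit $i+1$ flips iff bit $i$ changes from 1 to 0. Decrementing is symmetric. The formulas $\mathit{init}$ and $\mathit{good}$ also have size $O(k+s)$. Constantly many counters suffice to print them all. ∎

### 6.3 Space and Time

**Theorem 5.** *Let $A$ be a deterministic algorithm that outputs a skeleton for every formula that has one. There is $\varepsilon>0$ such that the following holds for all sufficiently large $n$ and all $w$ with $3\le w\le2^{\varepsilon n}$. On some formula of size at most $n$ and width at most $w$, whose minimal skeleton has one state, $A$ uses space at least $\varepsilon nw$.*

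*Proof.* We diagonalize. Define a one-tape machine $T_0$ whose input is $x=\langle T,k,s\rangle$, with $k$ and $s$ in binary. It simulates $A$ on $\varphi_{C(T,x,k,s)}$, recomputing symbols of the formula on demand. It accepts iff all labels that $A$ outputs are open.

Run $T_0$ on $x=\langle T_0,k,s\rangle$, where $s\le k$ and $k$ is large enough that $|x|\le k$. Suppose it accepts within $k2^s$ cells. By Lemmas 8 and 9, the skeleton has a label that is not open. Then $T_0$ rejects, a contradiction.

The checker therefore accepts no word, and the minimal skeleton is $\mathcal S_?$. Consequently $T_0$ does accept, but uses more than $k2^s$ cells. It uses $O(S+\log k)$ cells, where $S$ is the space used by $A$. Hence $S=\Omega(k2^s)$.

The formula has width at most $2^s+2$ and size at most $ck$, where $c$ depends only on $A$. Take $k=\lfloor n/c\rfloor$ and $s=\lfloor\log_2(w-2)\rfloor$. Then $2^s\ge w/6$, and $s\le k$ if $\varepsilon$ is small enough. ∎

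In particular, no algorithm runs in time $g(N)\cdot2^{o(n)}$, for any function $g$. The polynomial bound of [8] thus cannot be made polynomial in the formula as well.

The Exponential Time Hypothesis (ETH) [9] states that, for some $\gamma>0$, 3-SAT with $V$ variables cannot be solved in time $O(2^{\gamma V})$. It implies that the exponent $tw$ in Theorem 3 is optimal up to a constant factor.

**Theorem 6.** *Under ETH there is $\delta>0$ such that, for no function $g$ and constant $c$, skeletons can be synthesized in time $g(N,w)\cdot(n\,2^{t+|AP|})^c\cdot2^{\delta tw}$.*

*Proof.* Let $\delta=\gamma/12$ and suppose such an algorithm exists. Fix an integer $m\ge1$ with $m>6c/\gamma$. Given a 3-CNF with $V$ variables and no repeated clauses, split its variables into $m$ groups of size at most $\lceil V/m\rceil$.

Build a checker that reads one claimed truth value for each variable occurrence, clause by clause. Every run counts occurrences and checks that the claims satisfy each clause. Run $j$ also stores the values for group $j$ and checks that their occurrences agree. A run is good once it has read all occurrences without error. This checker has polynomial size and $r=V/m+O(\log V)$ state bits. It accepts some word iff the 3-CNF is satisfiable.

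By Lemma 8, we have $t\le2r+4$, $|AP|=r+2$ and $w\le3m$. On unsatisfiable instances, the algorithm therefore returns an all-open skeleton within time
$$V^{O(1)}\,2^{(3c/m+6\delta)V}.$$
On satisfiable instances it never returns one. Running it with this timeout decides 3-SAT. Since $3c/m+6\delta<\gamma$, this contradicts ETH. ∎

### 6.4 Existence and Model Checking

**Theorem 7.** *Skeleton existence and skeleton model checking are EXPSPACE-complete, already for formulas of width 1. For formulas that have a skeleton, model checking is EXPSPACE-complete in general and PSPACE-complete for each fixed width bound of at least 3.*

*Proof.* The upper bounds are Theorems 1 and 2.

Let $T$ decide a language in EXPSPACE. For an input $x$, choose $k=|x|+1$ and $s$ polynomial in $|x|$ such that $k2^s$ cells suffice. By Lemmas 8 and 9, $\varphi=\varphi_{C(T,x,k,s)}$ has a skeleton, and $\mathcal S_?$ models $\varphi$ iff $T$ rejects $x$. For a language in PSPACE, take $k$ polynomial and $s=0$, which gives $w\le3$. Both classes are closed under complement, so the second statement follows.

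For the first, add an input $z$ and put $\chi=\Diamond\Box\neg z$. Obtain $\varphi'$ from $\varphi$ by replacing every leaf $\lambda$ with $\lambda\vee\chi$.

On inputs with finitely many $z$, every translated subformula holds at every position, whatever the outputs are. The remaining obligations, $\chi$ and $\Box\neg z$, depend only on the input. All witnesses for a pair $(u,\ell)$ therefore have the same types, so $\varphi'$ has width 1. These inputs also force every skeleton of $\varphi'$ to be all open.

On inputs with infinitely many $z$, the formula $\varphi'$ is equivalent to $\varphi$. Hence $\varphi'$ has a skeleton iff $\mathcal S_?$ models $\varphi'$, iff $\mathcal S_?$ models $\varphi$. ∎

Thus the algorithm of Theorem 3(2) cannot also detect, in space polynomial in $n$ and $w$, that no skeleton exists.

## 7 Conclusion

The minimal skeleton of an LTL formula can be synthesized in time linear in its size, or in space polylogarithmic in its size. The cost in the formula is governed by the width. For polynomial width it is singly exponential in time and polynomial in space. Unconditional lower bounds show that formula size, width and the logarithm of the skeleton size all have to appear in the space bound.

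Two questions remain. One is how large the width is on practical specifications. The other is whether a single algorithm can achieve both bounds of Theorem 3.

## References

[1] S. Akshay, E. Basa, S. Chakraborty, D. Fried. On dependent variables in reactive synthesis. TACAS 2024. arXiv:2401.11290.

[2] V. Arvind, P. Joglekar, S. Srinivasan. Arithmetic circuits and the Hadamard product of polynomials. FSTTCS 2009.

[3] I. Baburin, R. Cotterell. Towards a parametrized complexity of determinization. arXiv:2611.10911, 2026.

[4] D. Angluin. Learning regular sets from queries and counterexamples. Information and Computation 75, 1987.

[5] M. De Wulf, L. Doyen, N. Maquet, J.-F. Raskin. Antichains: alternative algorithms for LTL satisfiability and model-checking. TACAS 2008.

[6] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS 4, 1970.

[7] H. Fernau, A. Krebs. Problems on finite automata and the exponential time hypothesis. Algorithms 10, 2017.

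[8] B. Finkbeiner, H. Torfah. Synthesizing skeletons for reactive systems. ATVA 2016. arXiv:1803.09285.

[9] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. JCSS 62, 2001.

[10] G. Karakostas, R. J. Lipton, A. Viglas. On the complexity of intersecting finite state automata and NL versus NP. Theoretical Computer Science 302, 2003.

[11] S. Kiefer, C. Widdershoven. Image-binary automata. arXiv:2109.01049, 2021.

[12] D. Kozen. Lower bounds for natural proof systems. FOCS 1977.

[13] D. Kuperberg, A. Majumdar. Computing the width of non-deterministic automata. LMCS 15, 2019.

[14] O. Kupferman, M. Y. Vardi. From linear time to branching time. ACM TOCL 6, 2005.

[15] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. Combinatorica 7, 1987.

[16] M. O. Rabin. Fingerprinting by random polynomials. Technical report, Harvard University, 1981.

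[17] M.-P. Schützenberger. On the definition of a family of automata. Information and Control 4, 1961.

[18] A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. Theoretical Computer Science 49, 1987.

[19] R. E. Stearns, H. B. Hunt III. On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. SIAM Journal on Computing 14, 1985.

[20] W.-G. Tzeng. On path equivalence of nondeterministic finite automata. Information Processing Letters 58, 1996.

[21] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. Information and Computation 115, 1994.

[22] J. Vuillemin, N. Gama. Compact normal form for regular languages as xor automata. CIAA 2009.
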